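# Robustness of discrepancy-based ABC in high dimension: a conditional lower bound via continuous LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Legramanti, Durante and Alquier proved that approximate Bayesian computation (ABC) resists Huber contamination when its discrepancy is a bounded integral probability semimetric (IPS) whose Rademacher complexity vanishes uniformly over distributions. We ask how good this protection can be when the discrepancy must also be computed. We work in the $d$-dimensional Gaussian location model with a fraction $\alpha$ of outliers, and assume that continuous learning with errors (CLWE) is hard. Consider any bounded IPS whose uniform Rademacher complexity and evaluation error reach every inverse-polynomial level at polynomial cost. For every $\xi>0$, we construct two contaminated Gaussians, with means at least $2\alpha d^{1/2-\xi}$ apart, that this IPS cannot separate to any inverse-polynomial precision. Consequently, at thresholds exceeding the smallest attainable discrepancy by an inverse-polynomial margin, and at large enough polynomial sample sizes, ABC accepts a parameter at distance at least $\alpha d^{1/2-\xi}$ from the truth with probability tending to one. Under a uniform prior, and on average over a window of thresholds, asymptotically at least half of the posterior mass is that far away. Under a subexponential hardness assumption, the best exponent of $d$ at cost $\exp(d^{\kappa+o(1)})$, $0\le\kappa<1/2$, is exactly $1/2-\kappa$. Finally, for small known $\alpha$, we give a bounded polynomial-time IPS that violates the uniform Rademacher condition and attains error $O(\sqrt\alpha)$ in every dimension.

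**Keywords—** ABC, continuous LWE, Huber contamination, integral probability semimetric, Rademacher complexity

## 1 Introduction

Discrepancy-based ABC retains a parameter value when the empirical distribution of data simulated from it is close to that of the observations. Legramanti et al. (2022), henceforth LDA, developed a theory for this procedure that rests on two conditions on the discrepancy. Its test functions must be uniformly bounded, and their Rademacher complexity must vanish uniformly over all distributions. Under these conditions and a prior mass condition, their Theorem 2 shows that a fraction $\alpha$ of arbitrary outliers moves the ABC posterior by $O(\alpha)$ in the chosen discrepancy. An identifiability condition then converts this into a bound on the parameter.

The constant in that conversion can depend heavily on the dimension. In the model $N(\theta,I_d)$, maximum mean discrepancy (MMD) with a Gaussian kernel gives error of order $\alpha\sqrt d$ (Wu et al., 2020; Chérief-Abdellatif and Alquier, 2022). The Kolmogorov–Smirnov distance over all halfspaces satisfies both conditions and gives error $O(\alpha)$ (Donoho and Liu, 1988; Zhu et al., 2022), but no efficient algorithm for it is known. Meanwhile, there are polynomial-time estimators of a Gaussian mean whose error under contamination is dimension-free (Diakonikolas et al., 2019). It is therefore natural to expect that some better designed discrepancy combines the guarantees of LDA with fast evaluation and dimension-free error.

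We show that no such discrepancy exists if CLWE is hard, for thresholds that exceed the sampling noise as in LDA and are at least inverse-polynomial in $d$. Theorems 1 and 2 show that the factor $\sqrt d$ cannot be lowered to $d^{1/2-\xi}$ at polynomial cost. They make no assumption on the form of the test functions or of the evaluation algorithm. Theorem 3 gives a matching trade-off between cost and robustness. Theorem 4 shows that the barrier disappears when the complexity needs to be small only under the model, rather than under every distribution.

Earlier lower bounds of polynomial size concern restricted methods. He and Simpson (1993) showed that locally linear estimators have contamination sensitivity growing like $\sqrt d$. The closest work to ours is Daniely et al. (2014), who proved lower bounds for kernel and finite-dimensional learners of large-margin halfspaces. We borrow their averaging over the rotations that fix a direction, but their arguments require a linear space of functions. For unrestricted estimators, the statistical query bound of Diakonikolas et al. (2017) involves only a factor $\sqrt{\log(1/\alpha)}$.

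The link between computing a Rademacher-type supremum and recognizing random labels appears in Kothari and Livni (2018). The "parallel pancake" distributions we use originate in Diakonikolas et al. (2017). Bruna et al. (2021) obtained them from CLWE by rejection sampling, and Tiegel (2023) used shifted copies to prove hardness of learning halfspaces. Our new step is to randomize the spacing of the pancakes, so that all but the central one nearly cancel. Convexity of the IPS then transfers hardness to a pair of distributions that are themselves easy to distinguish.

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 IPS–ABC, computational cost and continuous LWE

Let $\mathfrak F$ be a class of measurable functions on $\mathbb R^d$. Its IPS and its uniform Rademacher complexity are
$$
\mathcal D_{\mathfrak F}(\mu,\mu')=\sup_{f\in\mathfrak F}\Big|\int f\,d\mu-\int f\,d\mu'\Big|,\qquad 
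\mathfrak R_n(\mathfrak F)=\sup_{\mu}\,\mathbb E\sup_{f\in\mathfrak F}\Big|\frac1n\sum_{i=1}^n\epsilon_if(x_i)\Big|,
$$
where the $x_i$ are i.i.d. from $\mu$ and the $\epsilon_i$ are independent random signs. We assume that such suprema are measurable.

**Every class in this article satisfies $\|f\|_\infty\le1$ for all $f\in\mathfrak F$.** Up to scaling, this is condition (C3) of LDA. Their condition (C4) is $\mathfrak R_n(\mathfrak F)\to0$. The sequence $\mathfrak R_n(\mathfrak F)$ is nonincreasing, and symmetrization (Wainwright, 2019, Chapter 4) gives, for every $\mu$,
$$
\mathbb E\,\mathcal D_{\mathfrak F}(\hat\mu_{x_{1:n}},\mu)\le2\mathfrak R_n(\mathfrak F). \tag{1}
$$

The model is $\mu_\theta=N(\theta,I_d)$, with $\theta$ in $\Theta=\{|\theta|\le\sqrt d\}$, and the prior $\pi$ is uniform on $\Theta$. The data $y_{1:n}$ are i.i.d. from
$$
\mu^*=(1-\alpha)\mu_{\theta^*}+\alpha\mu_C, \tag{2}
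$$
where $\theta^*\in\Theta$ and $\mu_C$ is arbitrary. Rejection ABC draws $\theta\sim\pi$ and $z_{1:n}$ i.i.d. from $\mu_\theta$, and accepts when $\mathcal D_{\mathfrak F}(\hat\mu_{z_{1:n}},\hat\mu_{y_{1:n}})\le\varepsilon$. The law of an accepted $\theta$ is $\pi_n^{(\varepsilon)}$, which we set equal to $\pi$ if acceptance has probability zero.

Put $\varepsilon^*=\min_{\theta\in\Theta}\mathcal D_{\mathfrak F}(\mu_\theta,\mu^*)$. The theory of LDA covers thresholds $\varepsilon^*+\bar\varepsilon$ with $\bar\varepsilon$ much larger than $\mathfrak R_n(\mathfrak F)$ and $n^{-1/2}$. We measure the worst-case posterior mass at distance at least $r$ from the truth by
$$
\mathcal B(r)=\sup_{\theta^*,\mu_C}\ \frac1{\bar\varepsilon}\int_{\bar\varepsilon}^{2\bar\varepsilon}\mathbb E\,\pi_n^{(\varepsilon^*+t)}\big(|\theta-\theta^*|\ge r\big)\,dt .
$$

**Definition 1 (Cost).** The class $\mathfrak F$ has *cost at most $T$ at accuracy $\eta$* if there is $n_0\le T$ such that:

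1. $\mathfrak R_{n_0}(\mathfrak F)\le\eta$;
2. a randomized algorithm, given any two samples of size $n_0$ in the ball of radius $2\sqrt d$, returns in time $T$ a number $\hat D\in[0,2]$ whose expected absolute distance from their discrepancy is at most $\eta$.

A sequence $(\mathfrak F_d)$ is *tractable* if, for every $a>0$, its cost at accuracy $d^{-a}$ is polynomial in $d$.

Time counts bit operations, and real inputs are read through their binary expansions.

**Example 1 (Tractable classes).** MMD with a bounded, efficiently computable kernel is tractable. So is the sup-norm distance between polynomially many bounded, efficiently computable summaries. So is the Kolmogorov–Smirnov distance averaged over one-dimensional projections, evaluated by Monte Carlo. Definition 1 also admits discrepancies computed by semidefinite programming or by any other algorithm.

**Definition 2 (CLWE; Bruna et al., 2021).** Put $\gamma=2\sqrt N$. In the problem $\mathrm{CLWE}(N,\beta)$ one observes i.i.d. pairs $(w,\zeta)$ with $w\sim\rho:=N(0,I_N/2\pi)$. In the *planted* case,
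$$
\zeta=\gamma\langle v,w\rangle+e \pmod 1,\qquad e\sim N(0,\beta^2/2\pi),
$$
for a hidden uniform unit vector $v$ shared by all pairs. In the *null* case, $\zeta$ is uniform on $[0,1)$ and independent of $w$. An algorithm solves the problem if it identifies each case with probability at least $2/3$.

We use two assumptions, in which algorithms may be non-uniform.

- **(H1)** For every $B>0$, no polynomial-time algorithm solves $\mathrm{CLWE}(N,N^{-B})$ for infinitely many $N$.
- **(H2)** The same holds for algorithms running in time $\exp(N^c)$, for every $c<1$.

Bruna et al. (2021) proved that when $\gamma\ge2\sqrt N$ and $\gamma/\beta$ is polynomially bounded, an efficient algorithm for CLWE gives an efficient quantum algorithm approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Thus (H1) is a form of the standard assumption of lattice cryptography, and (H2) is its subexponential strengthening.

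## 3 Limits on the robustness of the IPS–ABC posterior

### 3.1 Lower bounds

Our main result is an unconditional reduction.

**Theorem 1 (Reduction).** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, let $N$ be an integer with $\log d\le N\le\sqrt d/8$, let $0<\alpha\le1/2$, and put $\delta=c\alpha\sqrt d/N$. For each unit vector $u$ there are distributions $\nu_u^\pm$, independent of any discrepancy, which define*
$$
\mu_u^\pm=(1-\alpha)\mu_{\pm\delta u}+\alpha\nu_u^\pm .
$$
*If $\mathfrak F$ has cost at most $T$ at accuracy $\eta\le1$, then at least one of the following holds:*

*(a) $\mathbb E_u\,\mathcal D_{\mathfrak F}(\mu_u^+,\mu_u^-)\le21\sqrt N\,\eta$, for $u$ uniform on the sphere;*

*(b) for every $\beta\le d^{-1/2}$, $\mathrm{CLWE}(N,\beta)$ can be solved in time polynomial in $T$, $d$ and $1/\eta$.*

The laws $\mu_u^+$ and $\mu_u^-$ are not computationally indistinguishable. When $\delta$ is large and $\alpha$ is small, any efficient robust mean estimator tells them apart. However, their difference is a multiple of an average of differences between indistinguishable laws. An IPS is a seminorm of the difference, so it is small on the average whenever it is small on the terms.

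**Theorem 2 (Limits of robustness).** *Fix $0<\xi<1/2$ and $a>0$. Let $\mathfrak F_d$ have cost at most $T_d$ at an accuracy $\eta_d\in[d^{-a},1]$. Assume either*

- *(H1) and $T_d\le d^{O(1)}$, or*
- *(H2) and $T_d\le\exp(d^\kappa)$ for some $\kappa\in(0,\xi)$.*

*Put $r=\alpha d^{1/2-\xi}$. The following hold as $d\to\infty$, uniformly over $0<\alpha\le1/2$ and $n\ge T_d$.*

*(i) There are a law $\mu^*$ of the form (2) and $\theta^\circ\in\Theta$ with $|\theta^\circ-\theta^*|\ge r$ such that, at every threshold $\varepsilon\ge\varepsilon^*+d^\xi\eta_d$, a simulation from $\theta^\circ$ is accepted with probability $1-o(1)$ over the observed and simulated data.*

*(ii) If $d^2\eta_d\le\bar\varepsilon\le1$, then $\mathcal B(r)\ge1/2-o(1)$.*

Part (i) does not involve the prior. It says that the ABC likelihood is essentially maximal at a distant parameter. Part (ii) shows that the posterior itself is displaced. For a tractable sequence, both parts apply at any prescribed inverse-polynomial margin $\bar\varepsilon$ once $n$ is a large enough polynomial. Under (H1), the error $\alpha\sqrt d$ of Gaussian MMD is therefore optimal among tractable classes, up to an arbitrarily small power of $d$.

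### 3.2 Upper bounds

We first show that the exponent in Theorem 2 is correct. Let $r_0=4\sqrt d$, let $\bar x$ be the projection of $x$ onto the ball of radius $r_0$, and put
$$
\phi(x)=\Big(\bar x/r_0,\ \sqrt{1-|\bar x|^2/r_0^2}\Big)\in\mathbb S^d .
$$
Let $\mathfrak P_k$ consist of the functions $(\sigma_+-\sigma_-)\circ\phi$, where $\sigma_\pm$ are sums of squares of polynomials of degree at most $k$ and $\sigma_++\sigma_-=1$ on $\mathbb S^d$. Polynomial approximation was used for a similar purpose in margin-based learning by Shalev-Shwartz et al. (2011).

**Theorem 3 (Cost against robustness).** *There are absolute constants $c,C>0$ such that, for $d\ge C$ and integers $1\le k\le\sqrt d$, the class $\mathfrak P_k$ has cost at most $(d^k/\eta)^C$ at every accuracy $\eta\le1/2$. If $\alpha,\bar\varepsilon\le c$ and $n\ge d^{Ck}\bar\varepsilon^{-3}$, then*
$$
\mathcal B\big(C(\alpha+\bar\varepsilon)\sqrt d/k\big)\le1/d .
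$$

Take $k=\lfloor d^\kappa\rfloor$ with $0\le\kappa<1/2$, and an inverse-polynomial margin $\bar\varepsilon\le\alpha$. Cost $\exp(d^{\kappa+o(1)})$ then gives error $O(\alpha d^{1/2-\kappa})$. Under (H2), Theorem 2 excludes every smaller exponent.

We next drop the supremum over distributions in the Rademacher condition. Let $\mathfrak G_s$ be the class of functions $f:\mathbb R^d\to[-1,1]$ for which there is a matrix $M\succeq0$, with $\operatorname{tr}M\le s^2$, such that both functions $x^\top Mx/2\pm f(x)$ are convex. This combines the second-order metric of Zolotarev (1976) with a trace constraint like that of Paty and Cuturi (2019).

**Theorem 4 (Robustness without uniform complexity).** *Let $0<\alpha\le1/400$ be rational, and put $s=\sqrt\alpha$ and $\bar\varepsilon=64\alpha$. The discrepancy $\mathcal D_{\mathfrak G_s}$ between two samples can be computed within $\eta$ in time polynomial in $\log(1/\eta)$ and in the bit lengths of the data and of $\alpha$. For an absolute constant $C$, every $d$, and every $n\ge Cd^2\alpha^{-3}$,*
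$$
\mathcal B(400\sqrt\alpha)\le1/d .
$$

The class $\mathfrak G_s$ fails (C4), because it can interpolate arbitrary signs at widely separated points. Its empirical process is nevertheless small under every $\mu_\theta$, and boundedness alone handles the outliers. Thus, with the same model, prior and thresholds, ABC attains dimension-free error with a polynomial-time bounded IPS, whereas under (H1) every tractable class incurs error at least $\alpha d^{1/2-\xi}$.

## 4 Discussion

The uniform Rademacher condition is what frees the theory of LDA from assumptions on the model. Our results show that this generality has a computational price. For fixed small $\alpha$ and polynomial sample sizes, the three possibilities are as follows.

| Discrepancy | Small uniform complexity | Polynomial time | Error |
|---|---|---|---|
| Halfspace distance | yes | none known | $O(\alpha)$ |
| $\mathfrak G_{\sqrt\alpha}$ | no | yes | $O(\sqrt\alpha)$ |
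| Any tractable class, under (H1) | yes | yes | at least $\alpha d^{1/2-\xi}$ |

The lower bound is conditional. Some assumption is needed at present, since the halfspace distance between rational samples could be evaluated in polynomial time if $\mathrm P=\mathrm{NP}$. Theorem 2 says nothing about thresholds within the sampling noise of $\varepsilon^*$, or about margins smaller than every inverse polynomial. Its part (ii) is an average over thresholds, whereas part (i) holds at each threshold.

Two questions remain open. The first is whether the trade-off of Theorem 3 can be attained with polynomially many observations. The second is how far the error $\sqrt\alpha$ in Theorem 4 can be reduced.

## A Proofs

Throughout, $C$ denotes absolute constants, $\varphi$ is the standard normal density, and $\|\cdot\|_1$ is the $L^1$ norm of a function or the total variation norm of a signed measure. We write $\mathcal D$ for the IPS under discussion. For an integrable, absolutely continuous $\psi$ and any $x$,
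$$
\Big|\sum_{k\in\mathbb Z}\psi(x+k)-\int\psi\Big|\le\|\psi'\|_1 . \tag{3}
$$

**The construction.** Let $\ell_0=\sqrt d/(8N)\ge1$ and $0<\delta\le\ell_0$. Draw a scale $\ell$ such that $\ell/\ell_0$ has the $C^2$ density $\omega(s)\propto(s-1)^3(2-s)^3$ on $[1,2]$. Define the 1-periodic functions
$$
g_\ell^\pm(a)=\sum_{k\in\mathbb Z}\ell\,\varphi\big(\ell(a-k)\mp\delta\big),
$$
and, for a unit vector $v\in\mathbb R^N$, the probability measures
$$
P^\pm_{v,\ell}(dw)=Z_\ell^{-1}\,g_\ell^\pm(\gamma\langle v,w\rangle)\,\rho(dw).
$$
Under $\rho$, the variable $\gamma\langle v,w\rangle$ has density $G/\gamma$, where $G(a)=e^{-\pi a^2/\gamma^2}$. By symmetry, $Z_\ell$ is the same for both signs. Each $g^\pm_\ell$ integrates to one over a period, and $|\sum_kG(a+k)-\gamma|\le2$ by (3). Since $\gamma\ge4$ for large $d$, we have $1/2\le Z_\ell\le3/2$.

Independently draw $R^2$ with the law of $\delta^2+\chi^2_{d-1}$. On the event $A=\{|w|^2\le N,\ d/4\le R^2\le4d\}$, put
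$$
\iota(w,R)=\Big(\ell\gamma w,\ \sqrt{R^2-\ell^2\gamma^2|w|^2},\ 0,\dots,0\Big)\in\mathbb R^d,
$$
and put $\iota=0$ otherwise. The square root is real because $\ell^2\gamma^2\le d/(4N)$. Moreover $|\iota|\le2\sqrt d$.

For an orthogonal matrix $U$, let $\Pi^\pm_{v,\ell,U}$ be the law of $U\iota(w,R)$ when $w\sim P^\pm_{v,\ell}$. Take $U$ Haar distributed and independent of $\ell$, put $u=U(v,0)$, and define
$$
\Lambda_u=\gamma\,\mathbb E\big[Z_\ell\,(\Pi^+_{v,\ell,U}-\Pi^-_{v,\ell,U})\,\big|\,u\big].
$$
A rotation of $v$ can be absorbed into $U$. Hence the joint law of $(u,\ell,\Pi^+,\Pi^-)$ does not depend on $v$, and neither does $\Lambda_u$.

**Lemma 1.** *For $d$ large and $\log d\le N\le\sqrt d/8$, there is an absolute constant $C_0$ such that*
$$
\|\Lambda_u-(\mu_{\delta u}-\mu_{-\delta u})\|_1\le C_0\,\delta/\ell_0 .
$$

*Proof.* Let $K_u$ be the Markov kernel sending $(t,\sigma)$ to $tu+\sqrt{(\sigma-t^2)_+}\,e$, with $e$ uniform on the unit sphere of $u^\perp$. Given $u$, the law of $U$ is invariant under left multiplication by orthogonal maps fixing $u$. So $U\iota$ has conditional law $K_u(t,\sigma)$ with $t=\langle(v,0),\iota\rangle$ and $\sigma=|\iota|^2$. On $A$, these coordinates equal $\ell\gamma\langle v,w\rangle$ and $R^2$.

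Let $h=\varphi(\cdot-\delta)-\varphi(\cdot+\delta)$, and let $\chi$ be the $\chi^2_{d-1}$ density. The measure $\mu_{\delta u}-\mu_{-\delta u}$ is the image under $K_u$ of the signed density $h(t)\chi(\sigma-t^2)$. Markov kernels contract $\|\cdot\|_1$, so it suffices to compare the two signed measures in the $(t,\sigma)$ plane. We make four replacements, each costing at most $C\delta/\ell_0$.

*Step 1: remove the truncation.* Use the coordinates $(\ell\gamma\langle v,w\rangle,R^2)$ on $A^c$ as well. When $w\sim\rho$, chi-square Chernoff bounds give $\mathbb P(A^c)\le Ce^{-N}$. By (3) and $\ell\ge1$,
$$
|g_\ell^+(a)-g_\ell^-(a)|\le\ell\int_{-\delta}^{\delta}\sum_k\big|\varphi'(\ell(a-k)-s)\big|\,ds\le C\ell_0\delta .
$$
The cost is thus at most $C\gamma\ell_0\delta e^{-N}\le C\delta/\ell_0$, because $\gamma\ell_0^2\le d\le e^N$. The resulting signed density is $H(t)\chi(\sigma-\delta^2)$, where
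$$
H(t)=\mathbb E_\ell\sum_{k\in\mathbb Z}G(t/\ell)\,h(t-k\ell).
$$

*Step 2: freeze the weights.* Replace $G(t/\ell)$ by $G(k)$ in the $k$th term. By (3), $\sum_k|G'(k+x)|\le C$ for all $x$. The cost is therefore at most
$$
\mathbb E_\ell\int|h(s)|\sum_k|G(k+s/\ell)-G(k)|\,ds\le\frac C{\ell_0}\int|s\,h(s)|\,ds=\frac{2C\delta}{\ell_0}.
$$
The last equality holds because $s\,h(s)\ge0$. Now $H$ has become $h+h*S$, where
$$
S(t)=\ell_0^{-1}S_1(t/\ell_0),\qquad S_1(t)=\sum_{k\ge1}G(k)\,k^{-1}\omega(|t|/k).
$$

*Step 3: discard the non-central terms.* Since $h*S=\varphi*[S(\cdot-\delta)-S(\cdot+\delta)]$, we have $\|h*S\|_1\le2\delta\|S_1'\|_1/\ell_0$. We show that $\|S_1'\|_1\le C$.

The function $S_1$ is even and vanishes on $[-1,1]$. For $t>1$,
$$
S_1'(t)=\sum_{k\ge1}\psi_t(k),\qquad \psi_t(x)=G(x)\,x^{-2}\omega'(t/x).
$$
The function $\psi_t$ is $C^1$ and supported on $[t/2,t]$. As $|xG'(x)|\le1$, it satisfies $|\psi_t'|\le Ct^{-3}$. So (3) gives $|S_1'(t)-\int\psi_t|\le Ct^{-2}$, which is integrable on $(1,\infty)$. Substituting $s=t/x$ and integrating by parts,
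$$
\int\psi_t=\frac1t\int_1^2G(t/s)\,\omega'(s)\,ds=\int_1^2G'(t/s)\,s^{-2}\omega(s)\,ds .
$$
The absolute value of this expression has integral at most $\int s^{-1}\omega(s)\,ds\le1$ over $t>0$. This proves the claim.

*Step 4: correct the radius.* It remains to replace $h(t)\chi(\sigma-\delta^2)$ by $h(t)\chi(\sigma-t^2)$. The cost is at most
$$
\|\chi'\|_1\int|h(t)|\,|t^2-\delta^2|\,dt,
$$
and $\|\chi'\|_1=2\max\chi\le C/\sqrt d$. If $\delta\ge1$, the integral is at most $2\,\mathbb E|X^2+2\delta X|\le6\delta$, with $X$ standard normal. If $\delta\le1$, it is at most $C\delta$, because $|h(t)|\le\int_{-\delta}^\delta|\varphi'(t-s)|\,ds$. Since $\ell_0\le\sqrt d$, the lemma follows. ∎

**Proof of Theorem 1.** Choose $c=\min\{1/4,\,1/(4C_0)\}$, so that $\delta=8c\alpha\ell_0\le\ell_0$. The signed measure $\mathcal E_u=\Lambda_u-(\mu_{\delta u}-\mu_{-\delta u})$ has total mass zero. By Lemma 1, its positive and negative parts $\mathcal E_u^\pm$ have a common mass $m\le\alpha$. Therefore
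$$
\nu_u^\pm=\frac{1-\alpha}{\alpha}\,\mathcal E_u^\pm+\Big(1-\frac{1-\alpha}{\alpha}\,m\Big)\mu_0
$$
are probability measures, and $\mu_u^+-\mu_u^-=(1-\alpha)\Lambda_u$. By convexity of the supremum defining $\mathcal D$,
$$
\mathbb E_u\,\mathcal D(\mu_u^+,\mu_u^-)\le\tfrac32\gamma\,\Gamma=3\sqrt N\,\Gamma,\qquad \Gamma:=\mathbb E_{\ell,U}\,\mathcal D(\Pi^+_{v,\ell,U},\Pi^-_{v,\ell,U}).
$$
The number $\Gamma$ does not depend on $v$. If $\Gamma\le7\eta$, then (a) holds. Suppose that $\Gamma>7\eta$. We construct an algorithm for CLWE.

Let $q_\ell^\pm$ be the 1-periodization of the normal density with mean $\pm\delta/\ell$ and variance $\ell^{-2}-\beta^2/2\pi$. Because $\beta\le d^{-1/2}$ and $\ell\le\sqrt d/(4N)$, this variance is at least $\ell^{-2}/2$. Hence (3) gives $q_\ell^\pm\le3\ell\le\sqrt d$.

Accept a pair $(w,\zeta)$ with probability $q^\pm_\ell(\zeta)/\sqrt d$. In the planted case, the two Gaussian variances add, so
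$$
\mathbb E[q_\ell^\pm(\zeta)\mid w]=g_\ell^\pm(\gamma\langle v,w\rangle),
$$
and an accepted $w$ has law $P^\pm_{v,\ell}$. In the null case, an accepted $w$ has law $\rho$ for either sign. In both cases the acceptance probability is at least $1/(2\sqrt d)$.

One *trial* proceeds as follows. Draw $\ell$ and $U$. Using fresh pairs, collect $n_0$ accepted vectors for each sign. Map each one to $U\iota(w,R)$ with its own independent $R$. Run the algorithm of Definition 1 on the two resulting samples to obtain $\hat D$.

In the planted case, given $\ell$ and $U$, the samples are i.i.d. from $\Pi^+_{v,\ell,U}$ and $\Pi^-_{v,\ell,U}$. Jensen's inequality gives $\mathbb E\hat D\ge\Gamma-\eta>6\eta$ for every $v$. In the null case, given $\ell$ and $U$, both samples have the same law. By (1), $\mathbb E\hat D\le4\eta+\eta=5\eta$. This is the step that uses uniformity of the Rademacher bound.

Run $J=\lceil40/\eta^2\rceil$ trials, which are independent given $v$, and answer "planted" if the average of $\hat D$ exceeds $5.5\eta$. Each $\hat D$ has variance at most one, so Chebyshev's inequality bounds the error probability by $1/10$. The expected number of pairs used is at most $4Jn_0\sqrt d$. Stopping at ten times this number adds at most $1/10$ to the error probability.

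Finally, the reduction uses only sampling from explicit densities, linear algebra and rapidly convergent series. Each coordinate of a nonzero output point has density at most $C$, because the point is uniformly rotated and has norm at least $\sqrt d/2$. Polynomially many bits of precision therefore reproduce all the comparisons, and all the digits read by the evaluator, except with probability $1/10$. The total error probability is below $1/3$, which proves (b). ∎

The next lemma is the argument behind Theorems 1 and 2 of LDA, with the dependence on $d$ made explicit.

**Lemma 2.** *Let $\mu^*$ be as in (2), let $0<\bar\varepsilon\le1$, and put $p_0=\frac12\big(\bar\varepsilon/(4\sqrt d)\big)^d$.*

*(a) Suppose that $\mathcal D(\hat\mu_{y_{1:n}},\mu^*)\le\bar\varepsilon/4$, and that $\mathbb P\{\mathcal D(\hat\mu_{z_{1:n}},\mu_\theta)>\bar\varepsilon/4\}\le1/2$ for every $\theta$. Then the acceptance probability at threshold $\varepsilon^*+\bar\varepsilon$ is at least $p_0$.*

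*(b) Suppose that $\mathbb E\,\mathcal D(\hat\mu_{x_{1:n}},\mu)\le\bar\varepsilon/8$ for $\mu=\mu^*$ and for every $\mu=\mu_\theta$, and that $n\ge Cd^2\bar\varepsilon^{-3}$. Then, for each $t\in[\bar\varepsilon,2\bar\varepsilon]$,*
$$
\mathbb E\,\pi_n^{(\varepsilon^*+t)}\big\{\mathcal D(\mu_\theta,\mu_{\theta^*})>4\alpha+3\bar\varepsilon\big\}\le1/d .
$$

*Proof.* We have $\mathcal D(\mu_\theta,\mu_{\theta'})\le\|\mu_\theta-\mu_{\theta'}\|_1\le|\theta-\theta'|$. Shrink $\Theta$ towards a minimizer of $\mathcal D(\mu_\theta,\mu^*)$ by the factor $\bar\varepsilon/(4\sqrt d)$. This gives a set of prior mass $2p_0$ on which $\mathcal D(\mu_\theta,\mu^*)\le\varepsilon^*+\bar\varepsilon/2$. The triangle inequality proves (a).

For (b), the bounded differences inequality shows that each empirical measure is within $\bar\varepsilon/4$ of its law, except with probability $\tau=e^{-n\bar\varepsilon^2/128}$. Also $\varepsilon^*\le\mathcal D(\mu_{\theta^*},\mu^*)\le2\alpha$. Every $\theta$ in the stated set thus has $\mathcal D(\mu_\theta,\mu^*)>\varepsilon^*+3\bar\varepsilon$. When $\mathcal D(\hat\mu_{y_{1:n}},\mu^*)\le\bar\varepsilon/4$, such a $\theta$ is accepted with probability at most $\tau$. By (a), the expectation is at most $\tau+\tau/p_0$. This is at most $1/d$ for the stated $n$. ∎

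**Proof of Theorem 2.** Choose $\xi'\in(0,\xi)$, with $\xi'>\kappa$ in the second case. Set $N=\lceil d^{\xi'}\rceil$ and $\beta=N^{-1/(2\xi')}\le d^{-1/2}$.

Suppose that alternative (b) of Theorem 1 held for infinitely many $d$, for some choices of $\alpha$. Then $\mathrm{CLWE}(N,\beta)$ would be solved for infinitely many $N$, in time $N^{O(1)}$ or $\exp(O(N^{\kappa/\xi'}))$ respectively. This contradicts (H1) or (H2). Hence, for all large $d$ and every $\alpha$, some $u$ satisfies
$$
\mathcal D(\mu^+,\mu^-)\le\lambda:=21\sqrt N\,\eta,
$$
where $\mu^\pm=\mu_u^\pm$ and $\eta=\eta_d$. For large $d$ we also have $\delta\ge r$. The corresponding minimal discrepancies satisfy $|\varepsilon^*_+-\varepsilon^*_-|\le\lambda$, and $\mathfrak R_n(\mathfrak F_d)\le\eta$ for $n\ge T_d$.

*Part (i).* Let $\theta^\circ$ minimize $\mathcal D(\mu_\theta,\mu^+)$. Then $\mathcal D(\mu_{\theta^\circ},\mu^\pm)\le\varepsilon_\pm^*+2\lambda$. The point $\theta^\circ$ is at distance at least $\delta$ from one of $\pm\delta u$. Take that point as $\theta^*$ and the corresponding law as $\mu^*$. By (1), the triangle inequality and Markov's inequality, the rejection probability is at most $(2\lambda+4\eta)/(d^\xi\eta)=o(1)$.

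*Part (ii).* Draw samples $y^\pm$ from $\mu^\pm$, and put $\Delta=\mathcal D(\hat\mu_{y^+},\hat\mu_{y^-})$. Then $\mathbb E\Delta\le\lambda+4\eta$. Let $E$ be the event that both empirical measures are within $\bar\varepsilon/4$ of their laws. By (1) and Markov's inequality, $\mathbb P(E^c)\le16\eta/\bar\varepsilon$, and the hypotheses of Lemma 2(a) hold on $E$ for large $d$.

Fix samples in $E$, and put $\varepsilon_0=\max(\varepsilon^*_+,\varepsilon^*_-)+\bar\varepsilon$. Let $A^\pm_\varepsilon$ be the acceptance events for $y^\pm$ in the common space of pairs $(\theta,z_{1:n})$, and let $p(\varepsilon)$ be the probability of $A^+_\varepsilon$. Then $p(\varepsilon_0)\ge p_0$, and
$$
A^+_{\varepsilon-\Delta}\subseteq A^\pm_\varepsilon\subseteq A^+_{\varepsilon+\Delta}.
$$
Let $V(\varepsilon)\in[0,1]$ be the total variation distance between the two ABC posteriors at threshold $\varepsilon$. For $\varepsilon\ge\varepsilon_0+\Delta$, the inclusions give
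$$
V(\varepsilon)\le1-\frac{p(\varepsilon-\Delta)}{p(\varepsilon+\Delta)}\le\log p(\varepsilon+\Delta)-\log p(\varepsilon-\Delta).
$$
The function $p$ is nondecreasing and equals one for $\varepsilon\ge2$. Integrating, we obtain
$$
\int_{\varepsilon_0}^\infty V(\varepsilon)\,d\varepsilon\le\Delta\,\{1+2\log(1/p_0)\}.
$$

The open balls of radius $\delta$ around $\pm\delta u$ are disjoint. So the masses that the two posteriors place outside their respective balls sum to at least $1-V(\varepsilon)$. The windows $[\varepsilon^*_\pm+\bar\varepsilon,\varepsilon^*_\pm+2\bar\varepsilon]$ share an interval that starts at $\varepsilon_0$ and has length at least $\bar\varepsilon-\lambda$. Integrating over this interval and taking expectations,
$$
2\mathcal B(r)\ge1-\frac{16\eta+\lambda+(\lambda+4\eta)\{1+2\log(1/p_0)\}}{\bar\varepsilon}.
$$
Here $\log(1/p_0)=O(d\log d)$, $\lambda=O(d^{1/4}\eta)$ and $\bar\varepsilon\ge d^2\eta$. The fraction therefore tends to zero. ∎

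**Proof of Theorem 3.** *Cost.* Let $\Phi$ be a vector of polynomials forming an orthonormal basis, for the uniform probability on $\mathbb S^d$, of the restrictions of polynomials of degree at most $k$. Its length is $m\le(d+2)^k$. Rotation invariance gives $|\Phi|^2=m$ on the sphere.

The admissible pairs are $\sigma_\pm=\Phi^\top A_\pm\Phi$, with $A_\pm\succeq0$ and $\Phi^\top(A_++A_-)\Phi=1$ on the sphere. Integrating this identity gives $\operatorname{tr}(A_++A_-)=1$. Thus $\|A_+-A_-\|_F\le1$, while $\|\Phi\Phi^\top\|_F=m$. Cauchy–Schwarz yields $\mathfrak R_n(\mathfrak P_k)\le m/\sqrt n$.

The empirical discrepancy is the maximum of a linear function of $(A_+,A_-)$. The feasible set lies in the unit Frobenius ball. Within its affine hull, it contains the ball of radius $1/(2m)$ around $A_+=A_-=I/(2m)$. The ellipsoid method (Grötschel et al., 1988) therefore evaluates the discrepancy in time polynomial in $n$, $m$, $d$ and $\log(1/\eta)$. This proves the cost bound.

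*Separation.* We show that, for $\theta,\theta'\in\Theta$ and $\Delta=|\theta-\theta'|>0$,
$$
\mathcal D(\mu_\theta,\mu_{\theta'})\ge c'\min\{1,\ k\Delta/\sqrt d\} \tag{4}
$$
with an absolute constant $c'>0$. Put $u=(\theta-\theta')/\Delta$ and $t_0=\langle u,\theta'\rangle/r_0\in[-1/4,1/4]$. Choose an odd $j\in[k/2,k]$, let $T_j$ be the Chebyshev polynomial, and define $p$ by
$$
p(-1)=0,\qquad p'(t)=\frac j8\Big(\frac{T_j(s)}{js}\Big)^2,\qquad s=\frac{t-t_0}2 .
$$
This is a nondecreasing polynomial of degree at most $2k$. For $|s|\le1$ we have $|T_j(s)|=|\sin(j\arcsin s)|\le\min(1,j|s|)$, so $0\le p\le1$ on $[-1,1]$. For $|s|\le1/j$ we have $|T_j(s)|\ge2j|s|/\pi$. Hence $p'(t)\ge k/40$ when $|t-t_0|\le3/(4k)$.

By the Markov–Lukács theorem (Szegő, 1975, §1.21), each of $(1\pm p)/2$ has the form $A(t)^2+(1-t^2)B(t)^2$, with $\deg A\le k$ and $\deg B\le k-1$. For $\phi\in\mathbb S^d$ and $t=\langle(u,0),\phi\rangle$, the quantity $1-t^2=|\phi-t(u,0)|^2$ is a sum of squares of linear forms. Thus $f(x)=p(\langle u,\bar x\rangle/r_0)$ belongs to $\mathfrak P_k$.

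Extend $p|_{[-1,1]}$ by constants to a function $\tilde p$ on $\mathbb R$, and put $\tilde f(x)=\tilde p(\langle u,x\rangle/r_0)$. For a standard normal $X$,
$$
\int\tilde f\,d(\mu_\theta-\mu_{\theta'})=\frac1{r_0}\int_0^\Delta\mathbb E\,\tilde p'\Big(t_0+\frac{a+X}{r_0}\Big)da\ \ge\ \frac23\cdot\frac k{40r_0}\min\Big\{\Delta,\frac{r_0}{2k}\Big\}.
$$
The inequality follows by restricting to $a\le r_0/(2k)$ and $|X|\le1\le r_0/(4k)$.

The difference $f-\tilde f$ is bounded by one and vanishes for $|x|\le r_0$. Differentiating along the segment from $\theta'$ to $\theta$ and applying Cauchy–Schwarz gives
$$
\Big|\int(f-\tilde f)\,d(\mu_\theta-\mu_{\theta'})\Big|\le\Delta\,\mathbb P(\chi^2_d>9d)^{1/2}\le\Delta e^{-d}.
$$
Since $\Delta\le2\sqrt d$, inequality (4) follows for large $d$.

For the stated $n$, (1) verifies the hypotheses of Lemma 2(b). Choose $c$ so that $4\alpha+3\bar\varepsilon<c'$. Combining the lemma with (4) completes the proof. ∎

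**Proof of Theorem 4.** *Concentration.* Let $f\in\mathfrak G_s$ have associated matrix $M$, and put $Q(x)=x^\top Mx/2$. The convex functions $Q\pm f$ have a smooth sum, so $f$ is differentiable, and
$$
|f(x')-f(x)-\langle\nabla f(x),x'-x\rangle|\le Q(x'-x). \tag{5}
$$
Taking a step of length $2/s$ along the gradient and using $|f|\le1$ gives $|\nabla f|\le2s$.

For a sample from $\mu_\theta$, let $\hat\theta$ be its mean and put $\hat\Sigma=n^{-1}\sum_i(x_i-\theta)(x_i-\theta)^\top$. Applying (5) at $x=\theta$,
$$
\mathcal D(\hat\mu_{x_{1:n}},\mu_\theta)\le2s\,|\hat\theta-\theta|+\tfrac12s^2\big(2+\|\hat\Sigma-I\|_F\big).
$$
We have $\mathbb E|\hat\theta-\theta|^2=d/n$ and $\mathbb E\|\hat\Sigma-I\|_F^2=d(d+1)/n$. For the stated $n$, the expected discrepancy is therefore at most $4s^2=4\alpha$.

Couple a sample from $\mu^*$ with one from $\mu_{\theta^*}$ so that an expected fraction at most $\alpha$ of the points differ. Since $\mathcal D(\mu_{\theta^*},\mu^*)\le2\alpha$, we obtain $\mathbb E\,\mathcal D(\hat\mu_{y_{1:n}},\mu^*)\le8\alpha=\bar\varepsilon/8$. By Lemma 2(b), the expected posterior mass of $\{\mathcal D(\mu_\theta,\mu_{\theta^*})>196\alpha\}$ is at most $1/d$.

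Now write $\theta-\theta^*=\Delta u$, with $\Delta>0$ and $|u|=1$, and put $b=\min(s,1/\Delta)$. The function $\sin\big(b\langle u,x-(\theta+\theta^*)/2\rangle\big)$ belongs to $\mathfrak G_s$, with $M=b^2uu^\top$. Hence
$$
\mathcal D(\mu_\theta,\mu_{\theta^*})\ge2e^{-b^2/2}\sin(b\Delta/2)\ge\tfrac12\min(1,s\Delta).
$$
If $\Delta\ge400\sqrt\alpha$, this is at least $200\alpha$. The bound on $\mathcal B$ follows.

*Evaluation.* We use the interpolation conditions of Wells (1973) and the convex envelope construction of Azagra et al. (2018), adapted to include the bound $|f|\le1$.

Let $x_1,\dots,x_m$ be the distinct data points. Introduce variables $f_i\in\mathbb R$, $g_i\in\mathbb R^d$ and $M\succeq0$ with $\operatorname{tr}M\le s^2$. Put $q_0^\pm=\pm1$ and
$$
q_i^\pm(x)=f_i+\langle g_i,x-x_i\rangle\pm Q(x-x_i).
$$
Impose
$$
q_i^-\le q_j^+\ \text{ on }\mathbb R^d\qquad(0\le i,j\le m). \tag{6}
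$$
By (5), every $f\in\mathfrak G_s$ gives a feasible point with $f_i=f(x_i)$.

Conversely, suppose that (6) holds. Let $F$ be the convex envelope of $H=Q+\min_jq_j^+$. The function $Q+\max_iq_i^-$ is a convex minorant of $H$. Therefore $f=F-Q$ satisfies
$$
\max_iq_i^-\le f\le\min_jq_j^+ .
$$
In particular, $|f|\le1$ and $f(x_i)=f_i$. The function $H-2Q$ is concave, so
$$
H(x+h)+H(x-h)-2H(x)\le4Q(h)\qquad\text{for all }x,h.
$$
Translating by $\pm h$ every point of a convex combination representing $x$ shows that $F$ satisfies the same inequality. As $F$ is continuous, $Q-f=2Q-F$ is convex. So is $Q+f=F$, and hence $f\in\mathfrak G_s$.

The empirical discrepancy is thus the maximum of a linear function of $(f_i)$ subject to (6). A quadratic polynomial is nonnegative exactly when its $(d+1)\times(d+1)$ coefficient matrix is positive semidefinite. So this maximization is a semidefinite program of polynomial size.

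The feasible set is bounded, since (6) implies $|f_i|\le1$ and $|g_i|\le2s$. The constraints with $i=j$ follow from $M\succeq0$ and can be omitted. All the others hold strictly at $f_i=0$, $g_i=0$, $M=\alpha I/(2d)$. Their coefficient matrices at this point are positive definite and have polynomial bit length, so the feasible set contains a ball whose radius also has polynomial bit length. The ellipsoid method gives the stated running time. ∎
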